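# An Upper Bound Theorem for Abstract Plan Projection

Claude

*Autonomous unpublished manuscript*

Projecting an abstract probabilistic plan produces a set of distributions whose convex hull is a polytope. Ha, Doan, Vu and Haddawy proposed to store this polytope as a *pcc-tree*, since its vertices and facets seemed difficult to maintain. In this paper we determine how many vertices it can have. Starting from one distribution on $d\ge3$ states, a plan of $t$ abstract actions produces at most $d!\,(d!-(d-1)!)^{t-1}$ vertices. Repeating a single action attains this number for every $t$, and the maximum number of facets has the same exponential growth rate. Actions built from probability intervals alone, without set-valued outcomes, can produce at least $d!\,(2\,d!/3)^{t-1}$ vertices, which is optimal for $d=3$. If an observation with known positive likelihoods follows each action, the maximum for general actions becomes exactly $(d!)^t$. We also show that, when the number of states is unrestricted, the maximum number of vertices of an $n$-node pcc-tree is $\Theta(218790^{n/17})$.

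**Keywords:** Imprecise probabilities, abstract plans, Markov set-chains, pcc-trees, extreme points.

## 1. INTRODUCTION

Sets of probability distributions have to be propagated through time in abstraction-based planning [5], in the theory of Markov set-chains [6], and in the sensitivity analysis of Markov models [2]. The most direct method keeps a list of the vertices of the current set and discards redundant points after each step. Its cost depends on how many points survive.

For a single step this number is well understood. On $d$ states, a belief function has at most $d!$ extreme distributions [3]. The same tight bound holds for 2-monotone capacities [10] and for coherent lower probabilities [14]. Less is known about many steps. Ha, Doan, Vu and Haddawy [5, Section 7] argue informally that vertex lists and systems of inequalities are both poorly suited to plan projection. De Cooman, Hermans and Quaeghebeur [2] point out that enumerating combinations of local extreme points takes exponential time, and give a backward recursion that avoids it. For the actions of [5], this recursion readily bounds the number of vertices after $t$ steps by $(d!)^t$. We know of no earlier determination of the maximum or of its growth rate.

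In this paper we show that the maximum, from a single initial distribution, is exactly

$$d!\,\rho^{\,t-1},\qquad \rho=d!-(d-1)!.$$

Our approach follows the way a utility function ranks the states as it is propagated backward through the plan. All utility functions with a given ranking are sent into one half-space, and a half-space can be covered by $\rho$ rankings. To attain the bound, we construct an action that folds all $d!$ rankings onto one cone, which fills almost all of a half-space. Its transition probabilities can all be arbitrarily close to $1/d$. Our lower bounds concern exact lists of vertices and facets. They do not apply to approximations or to descriptions with auxiliary variables.

We begin in Section 2 with abstract actions and their relation to rankings. Section 3 proves the upper bound, and Section 4 constructs the extremal action. In Section 5 we turn to interval Bayesian networks, where we obtain the exact maximum for ternary chains. In Section 6 we replace the $O((2e^{1/e})^n)$ vertex bound for $n$-node pcc-trees, announced in [5], by a bound that is tight when enough states are available. Section 7 shows that evidence removes the half-space obstruction, so that $(d!)^t$ vertices can occur.

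## 2. ABSTRACT ACTIONS AND RANKINGS

We first recall the planning model of [5]. Throughout, $\Omega=\{1,\dots,d\}$, $d\ge3$ and $t\ge1$. Distributions are row vectors and utility functions are column vectors. We write $\mathbf 1$ for the constant utility function $1$. Inequalities between vectors are coordinatewise.

**Definition 2.1.** A *branch* is a finite list of pairs $(\Lambda_j,B_j)$, where $\Lambda_j\subseteq[0,1]$ is a closed interval and $\emptyset\ne B_j\subseteq\Omega$. It is instantiated by choosing weights $\lambda_j\in\Lambda_j$ with sum $1$, which we assume is possible, and placing each weight $\lambda_j$ on a state of $B_j$. In an *interval branch*, the sets $B_j$ are the $d$ singletons.

An *abstract action* $\mathbf A$ has one branch for each state. Instantiating these branches gives the rows of a stochastic matrix $M$, and we write $M\in\mathbf A$. An *interval action* has only interval branches.

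The *projected world* of a plan $\mathbf A_1,\dots,\mathbf A_t$ from a distribution $p$ is

$$W=\operatorname{conv}\{pM_1\cdots M_t: M_j\in\mathbf A_j\}.$$

Different occurrences of the same action are instantiated independently.

The *upper operator* of an action is $(Tf)_i=\max_{M\in\mathbf A}(Mf)_i$. It satisfies

$$T(\lambda f+c\mathbf 1)=\lambda Tf+c\mathbf 1\qquad(\lambda>0,\ c\in\mathbb R).$$

We write $g\sim f$ if $g=\lambda f+c\mathbf 1$ for such $\lambda$ and $c$.

A *ranking* is an ordering $\sigma=(\sigma_1,\dots,\sigma_d)$ of the states. Its *chamber* is

$$C_\sigma=\{f:f_{\sigma_1}\ge\dots\ge f_{\sigma_d}\}.$$

**Fact 1.** For each action $\mathbf A$ and ranking $\sigma$ there is a matrix $M^\sigma\in\mathbf A$ such that $Tf=M^\sigma f$ on $C_\sigma$.

Indeed, choose from each $B_j$ its first state in $\sigma$, and order the pairs by the ranks of these states. Start all weights at their lower bounds, and raise them in this order, each as far as possible, until their sum is $1$. This is the greedy rule of [5, Section 3]. It is optimal for every $f\in C_\sigma$ and depends only on $\sigma$. Since $C_\sigma$ has interior points, $M^\sigma$ is determined by $T$.

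The next two lemmas involve diagonal matrices $D_j$ with positive diagonals. These will model evidence in Section 7, and until then they are identity matrices. For a sequence of rankings $\vec\sigma=(\sigma^1,\dots,\sigma^t)$, put

$$v(\vec\sigma)=pM_1^{\sigma^1}D_1\cdots M_t^{\sigma^t}D_t.$$

The first lemma is a form of the standard backward recursion [2,6].

**Lemma 2.2.** The convex hull of all products $pM_1D_1\cdots M_tD_t$ with $M_j\in\mathbf A_j$ equals the convex hull of the points $v(\vec\sigma)$.

*Proof.* Given $f$, put $h^t=D_tf$ and $h^{j-1}=D_{j-1}T_jh^j$, where $T_j$ is the upper operator of $\mathbf A_j$. All the matrices are nonnegative. Applying $M_jh^j\le T_jh^j$ for $j=t,\dots,1$ therefore gives

$$pM_1D_1\cdots M_tD_tf\le pT_1h^1.$$

Equality holds at $v(\vec\sigma)$ whenever $h^j\in C_{\sigma^j}$ for all $j$. Thus no linear function separates a product from the convex hull of the $v(\vec\sigma)$. □

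Call an action *strict* if all its matrices $M^\sigma$ have positive entries, and $M^\tau f\ne Tf$ whenever $f$ is interior to $C_\sigma$ and $\tau\ne\sigma$.

**Lemma 2.3.** Suppose that the plan repeats a strict action, that $p$ has full support, and that all $D_j$ equal $D$. Let $h^j$ be interior to $C_{\sigma^j}$ for $1\le j\le t$, with $h^{j-1}=DTh^j$ for $j\ge2$. Then $f=D^{-1}h^t$ satisfies

$$v(\vec\tau)f<v(\vec\sigma)f=pTh^1\qquad\text{for all }\vec\tau\ne\vec\sigma.$$

*Proof.* The equality follows from Fact 1. Let $j$ be the largest index with $\tau^j\ne\sigma^j$. The row vector $r=pM^{\tau^1}D\cdots M^{\tau^{j-1}}D$ has positive entries. By strictness, $M^{\tau^j}h^j\le Th^j$ with strict inequality in some coordinate. Hence

$$v(\vec\tau)f=rM^{\tau^j}h^j<rTh^j\le pTh^1,$$

where the last inequality follows as in Lemma 2.2. □

## 3. THE HALF-SPACE BOUND

In this section we show that many sequences of rankings are unnecessary in Lemma 2.2. The number $\rho=d!-(d-1)!$ is known from the geometry of preference rankings, where it counts the chambers met by a generic affine hyperplane in the space of zero-sum vectors [4,7]. We need a version without genericity assumptions. We obtain it from the classical cyclic shift argument [12].

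**Lemma 3.1.** For every stochastic matrix $M$ and ranking $\sigma$, there is a set $N(M,\sigma)$ of at most $\rho$ rankings whose chambers cover $MC_\sigma$.

*Proof.* Let $b^k$ be the indicator vector of $\{\sigma_1,\dots,\sigma_k\}$. The elements of $C_\sigma$ are the nonnegative combinations of $b^1,\dots,b^{d-1}$ plus arbitrary multiples of $\mathbf 1$.

Choose a nonzero row vector $a$ that annihilates the $d-1$ vectors $\mathbf 1,Mb^1,\dots,Mb^{d-2}$. Choose its sign so that $aMb^{d-1}\ge0$. Since $M\mathbf 1=\mathbf 1$, we have

$$MC_\sigma\subseteq\{g:ag\ge0\}.$$

Let $N(M,\sigma)$ consist of the rankings whose chambers meet $\{g:ag>0\}$. The union of these chambers is closed, so it covers the closed half-space as well.

A ranking $\tau$ is omitted exactly when all partial sums $a_{\tau_1}+\dots+a_{\tau_k}$ are nonpositive. Since the total sum is zero, every ranking has a cyclic shift with this property: start just after a position where the partial sum is largest. There are $(d-1)!$ classes of cyclic shifts, so at least $(d-1)!$ rankings are omitted. □

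**Theorem 3.2.** The projected world of $t$ abstract actions from a single distribution has at most $d!\,\rho^{t-1}$ vertices and at most $\binom{t(d-1)}{d-2}\,d!\,\rho^{t-1}$ facets.

*Proof.* Call $\vec\sigma$ *admissible* if $\sigma^{j-1}\in N(M_j^{\sigma^j},\sigma^j)$ for all $j\ge2$. There are at most $d!\,\rho^{t-1}$ admissible sequences. In the proof of Lemma 2.2, choose the rankings in the order $\sigma^t,\dots,\sigma^1$. Since $h^{j-1}\in M_j^{\sigma^j}C_{\sigma^j}$, Lemma 3.1 lets us choose an admissible sequence. So $W$ is the convex hull of the points $v(\vec\sigma)$ with $\vec\sigma$ admissible.

For each admissible sequence, consider the cone of zero-sum vectors $f$ satisfying

$$M_{j+1}^{\sigma^{j+1}}\cdots M_t^{\sigma^t}f\in C_{\sigma^j}\qquad(1\le j\le t).$$

These cones cover the $(d-1)$-dimensional space of zero-sum vectors, and $\max_{w\in W}wf$ is linear on each of them. Hence $W$ is described by $w\mathbf 1=1$ together with one inequality for each extreme ray of each cone.

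Each cone is pointed, because of the condition $f\in C_{\sigma^t}$, and is defined by $t(d-1)$ inequalities. Each of its extreme rays is determined by $d-2$ of these. This gives the facet bound. □

## 4. FOLDING ACTIONS

We now show that the vertex bound is exact. Repeated folding is a familiar way to create many linear pieces in neural networks [8], and embedding a map in a small perturbation of the uniform matrix goes back to Turakainen [13]. Here the fold must be an abstract action on the given $d$ states, and it must lose no sequence counted in Theorem 3.2.

### 4.1. THE CONSTRUCTION

Let $\bar f$ be the mean of the entries of $f$. For $0\le k\le d$, put

$$s_k(f)=(\text{sum of the $k$ largest entries of }f)-k\bar f.$$

These functions are nonnegative, invariant under permutations, and linear on each chamber. We have $s_0=s_d=0$, and the $k$th largest entry of $f$ is $\bar f+s_k(f)-s_{k-1}(f)$.

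**Lemma 4.1.** Let $\alpha,\beta\ge0$.

1. If $1\le k\le d-1$ and $k\alpha+(k+1)\beta<1$, then $\bar f+\alpha s_k(f)+\beta s_{k+1}(f)$ is the maximum expectation of $f$ over an interval branch.
2. If $\alpha\binom d2<1$, then $\bar f+\alpha\sum_{k=1}^{d-1}s_k(f)$ is the maximum expectation of $f$ over a branch with exact weights and sets of size at most two.

In both cases all instantiations are positive, and they tend to the uniform distribution as $\alpha,\beta\to0$.

*Proof.* For the first statement, give every state the interval $[l,\,l+\alpha+\beta]$, where $l=(1-k\alpha-(k+1)\beta)/d$. The greedy rule gives weight $l+\alpha+\beta$ to the best $k$ states, $l+\beta$ to the next, and $l$ to the rest. The resulting expectation is the stated function.

For the second, give weight $\alpha$ to each pair of states and divide the remaining weight equally among the singletons. The claim follows from

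$$\sum_{i<j}\max(f_i,f_j)=\sum_{k=1}^{d-1}\big(s_k(f)+k\bar f\big),$$

in which both sides count the $k$th largest entry $d-k$ times. The last assertion is clear from the weights. □

Fix $m\in\{2,d-1\}$ and put

$$\eta=d^{-2},\qquad f^*=(1,\eta,\dots,\eta^{d-1}),\qquad s_k^*=s_k(f^*),\qquad q_k=\frac{s_k^*}{s_1^*+\dots+s_m^*}\quad(1\le k\le m).$$

The vector $f^*$ is the sum of $(1-\eta,0,\dots,0)$ and a nonincreasing vector, and its entries sum to less than $1/(1-\eta)$. Consequently,

$$(1-\eta)(1-k/d)\le s_k^*\le\frac{1-k/d}{1-\eta}\qquad(1\le k<d).$$

Summing the upper bounds, we obtain

$$q_k\ge\frac{2(1-\eta)^2}{d(d-1)}>\eta.\tag{1}$$

**Definition 4.2.** For $|\delta|<1$, define $G:\mathbb R^d\to\mathbb R^d$ by

$$G_k(f)=\frac{s_k(f)}{s_k^*}\quad(k<d),\qquad G_d(f)=(1-\delta)\,\frac{s_1(f)+\dots+s_m(f)}{s_1^*+\dots+s_m^*}.$$

The *folding action* $\mathbf F_m$ is the action supplied by Lemma 4.1 whose upper operator is

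$$Tf=\bar f\,\mathbf 1+\varepsilon G(f).$$

Here $\varepsilon>0$ is any fixed number small enough for that lemma to apply for all $|\delta|<1$.

The first $d-1$ branches are interval branches. If $m=2$, so is the last. If $m=d-1>2$, the last branch is given by the second part of Lemma 4.1.

The action $\mathbf F_m$ is strict. Indeed, if $\tau\ne\sigma$, then $\{\tau_1,\dots,\tau_k\}\ne\{\sigma_1,\dots,\sigma_k\}$ for some $k<d$. For $f$ interior to $C_\sigma$ this gives

$$(Tf)_k-(M^\tau f)_k=\frac{\varepsilon}{s_k^*}\sum_{i\le k}(f_{\sigma_i}-f_{\tau_i})>0.$$

When $\delta=0$, the map $G$ sends $f^*$ to $\mathbf 1$. The next lemma shows that for small $\delta\ne0$, a neighborhood of $f^*$ is sent onto almost a half-space, up to $\sim$. Put

$$q(g)=\sum_{k\le m}q_kg_k,\qquad a(g)=q(g)-g_d.$$

We write $\sigma u$ for the vector that has the entry $u_k$ at state $\sigma_k$.

**Lemma 4.3.** Let $X$ be a compact set on which $a$ does not vanish. For all sufficiently small $|\delta|$ and every $g\in X$, there is a strictly decreasing vector $u(g)$ such that, for every ranking $\sigma$,

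$$G(\sigma u(g))=\lambda g+(1-\lambda q(g))\mathbf 1,\qquad\text{where }\lambda=\delta/a(g).\tag{2}$$

Moreover, $u(g)\to f^*$ uniformly on $X$ as $\delta\to0$.

*Proof.* Put $y_0=y_d=0$ and

$$y_k=s_k^*\big(1+\lambda(g_k-q(g))\big)\qquad(1\le k<d).$$

Define $u=u(g)$ by $u_k=\overline{f^*}+y_k-y_{k-1}$. As $\delta\to0$, we have $\lambda\to0$ uniformly on $X$, and so $u\to f^*$ uniformly. In particular, $u$ is strictly decreasing for small $|\delta|$.

The mean of $u$ is $\overline{f^*}$, and hence $s_k(\sigma u)=y_k$. This proves (2) in the first $d-1$ coordinates. In the last coordinate,

$$G_d(\sigma u)=(1-\delta)\sum_{k\le m}q_k\big(1+\lambda(g_k-q(g))\big)=1-\delta=1+\lambda(g_d-q(g)).\qquad\square$$

### 4.2. COUNTING VERTICES AND FACETS

To iterate Lemma 4.3, we need the preimages themselves to lie in the half-space $a>0$. This is the reason for choosing $f^*$ rapidly decreasing.

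Call a ranking *live* if at least one of the states $1,\dots,m$ precedes state $d$. There are

$$r_m=\frac{m}{m+1}\,d!$$

live rankings. Suppose that $k\le m$ precedes $d$ in $\sigma$, and put $g=\sigma f^*$. Then (1) gives $g_d\le\eta g_k<q_kg_k\le q(g)$. Thus

$$a(\sigma f^*)>0\qquad\text{for every live }\sigma.\tag{3}$$

**Theorem 4.4.** Let $\delta>0$ be sufficiently small. For every $p$ with full support and every $t$, the projected world of $t$ copies of $\mathbf F_m$ has at least $d!\,r_m^{t-1}$ vertices. For $t\ge2$ it has at least $d!\,r_m^{t-2}$ facets.

*Proof.* By (3), there is a closed ball $U$ around $f^*$, consisting of strictly decreasing vectors, such that $a>0$ on $\sigma U$ for every live $\sigma$. Let $e=(1,0,\dots,0)$, so that $a(e)=q_1>0$. Apply Lemma 4.3 to

$$X=\{e\}\cup\bigcup_{\sigma\text{ live}}\sigma U,$$

taking $\delta>0$ so small that $u(X)\subseteq U$. By (2),

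$$T(\sigma u(g))\sim g\qquad\text{for all }g\in X\text{ and all rankings }\sigma.\tag{4}$$

Consider any of the $d!\,r_m^{t-1}$ sequences $\vec\sigma$ in which $\sigma^1,\dots,\sigma^{t-1}$ are live. Define

$$g^1=\sigma^1f^*,\qquad g^j=\sigma^ju(g^{j-1})\quad(2\le j\le t).$$

This is possible because $g^j\in X$ for $j<t$. Each $g^j$ is interior to $C_{\sigma^j}$. By (4), the vectors $h^j=T^{t-j}g^t$ satisfy $h^j\sim g^j$. Lemmas 2.2 and 2.3 now show that $v(\vec\sigma)$ is a vertex of $W$, different from $v(\vec\tau)$ for every $\vec\tau\ne\vec\sigma$. This proves the vertex bound.

For the facets we need two observations. First, every $M^\sigma$ is invertible. Let $G^\sigma$ be the linear map that agrees with $G$ on $C_\sigma$. If $M^\sigma f=0$, then all coordinates of $G^\sigma f$ have a common value $c$. The definition of $G_d$ forces $c=(1-\delta)c$, so $c=0$. Hence $\bar f=0$ and all partial sums $f_{\sigma_1}+\dots+f_{\sigma_k}$ vanish, which gives $f=0$.

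Second, $pTf$ is $\bar f$ plus a combination of $s_1(f),\dots,s_{d-1}(f)$ with positive coefficients. The points $pM^\tau$ are therefore the permutations of a vector with distinct entries. Their affine hull has dimension $d-1$, and the affine hull of those with $\tau_1=1$ has dimension $d-2$.

Now run the recursion above from $g^1=e$, with $\sigma^2,\dots,\sigma^{t-1}$ live and $\sigma^t$ arbitrary. The matrix $L=M^{\sigma^2}\cdots M^{\sigma^t}$ is invertible, and $Lg^t=T^{t-1}g^t\sim e$. All the points $pM^\tau L$ lie in $W$, so $W$ has dimension $d-1$. Those with $\tau_1=1$ maximize the expectation of $g^t$, because $e\in C_\tau$. Thus $g^t$ is the outer normal of a facet.

A facet determines its outer normal up to $\sim$. The normal in turn determines $\sigma^2,\dots,\sigma^t$, as the rankings of its iterates under $T$. So these $d!\,r_m^{t-2}$ facets are distinct. □

Since $r_{d-1}=\rho$, Theorems 3.2 and 4.4 together give our main result.

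**Theorem 4.5.** Over all plans of $t\ge1$ abstract actions on $d\ge3$ states, projected from a single distribution, the maximum number of vertices is exactly

$$d!\,\big(d!-(d-1)!\big)^{t-1}.$$

It is attained, for every $t$ and every initial distribution with full support, by repeating one action whose instantiations may be taken arbitrarily close to the uniform matrix. For fixed $d$, the $t$th root of the maximum number of facets tends to $d!-(d-1)!$.

## 5. INTERVAL BAYESIAN NETWORKS

Consider an interval Bayesian network $X_0\to X_1\to\dots\to X_t$ with $d$-valued variables and a precise distribution at the root. Its conditional tables are interval actions, and the convex hull of the possible marginals of $X_t$ is their projected world. Since $\mathbf F_2$ is an interval action, Theorems 3.2 and 4.4 apply.

**Theorem 5.1.** For these networks, the maximum number of vertices of the marginal set of $X_t$ lies between

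$$d!\,\big(\tfrac23\,d!\big)^{t-1}\qquad\text{and}\qquad d!\,\big(\tfrac{d-1}{d}\,d!\big)^{t-1}.$$

For ternary variables it is exactly $6\cdot4^{t-1}$.

We illustrate the folding with a numerical example that can be checked directly.

**Example 5.2.** Let $d=3$. Give all transitions out of states $1$, $2$ and $3$ the intervals

$$\big[\tfrac{22}{90},\tfrac{46}{90}\big],\qquad\big[\tfrac{2}{90},\tfrac{44}{90}\big],\qquad\big[\tfrac{15}{90},\tfrac{45}{90}\big],$$

respectively. The greedy rows are permutations of $(46,22,22)/90$, $(44,44,2)/90$ and $(45,30,15)/90$, so the action is strict.

Say that a vector has *shape* $\theta\in[0,1]$ if it is a permutation of $(1,\theta,0)$ up to $\sim$. Every permutation $f$ of $(1,\theta,0)$ satisfies

$$90\,Tf=(46+22\theta,\ 44+44\theta,\ 45+30\theta).$$

As $\theta$ increases, $Tf$ changes as follows.

| Range of $\theta$ | Ranking of $Tf$ | Shape of $Tf$ |
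|---|---|---|
| $0$ to $1/14$ | $1,3,2$ | $1/2$ to $0$ |
| $1/14$ to $1/11$ | $1,2,3$ | $0$ to $1$ |
| $1/11$ to $1/8$ | $2,1,3$ | $1$ to $0$ |
| $1/8$ to $1/4$ | $2,3,1$ | $0$ to $2/7$ |

Take any vector with one of these four rankings and with shape in $(0,1/4)$. Up to $\sim$, it has a preimage with shape in $(0,1/4)$ in each of the six chambers. By Lemma 2.3 and Theorem 3.2, a root distribution with full support yields exactly $6\cdot4^{t-1}$ vertices. After fifteen steps, the marginal set is a polygon with more than a billion sides.

## 6. THE NUMBER OF VERTICES OF A PCC-TREE

So far we have measured size by the length of the plan. We now measure it by the number of nodes of a pcc-tree. Such a tree is rooted, has states at its leaves, and has closed subintervals of $[0,1]$ on its edges. At each internal node, one chooses weights with sum $1$ from the outgoing intervals and mixes the distributions of the children. The distributions obtainable at the root form a polytope [5, Theorem 6.1].

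Ha et al. [5, Section 6.1] announce, without proof, that a tree with $n$ nodes has $O((2e^{1/e})^n)$ vertices, where $2e^{1/e}\approx2.889$. For a single internal node with $k$ children, the sharp bound is known [1,9,11] to be

$$\mu(k)=k\binom{k-1}{\lfloor(k-1)/2\rfloor}.$$

Since $\mu(k)^{1/k}\to2$, one might expect the best base for trees to be $2$. It is slightly larger.

**Theorem 6.1.** Let $\gamma=218790^{1/17}\approx2.0612$. A pcc-tree with $n$ nodes represents a polytope with at most $\gamma^{n-1}$ vertices. Equality is attained whenever $17$ divides $n-1$ and at least $1+16(n-1)/17$ states are available.

*Proof.* We first recall why the weights at a node with $k$ children form a polytope with at most $\mu(k)$ vertices, counting orders as in [11]. At a vertex, at most one weight lies strictly inside its interval. The children can thus be divided into $j$ at their upper bounds, one further child, and $k-1-j$ at their lower bounds. The greedy rule returns this vertex for at least $j!\,(k-1-j)!\ge k!/\mu(k)$ of the $k!$ orders, which gives the bound.

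Next, $\mu(k)\le\gamma^k$ for all $k$. Indeed, $\mu(17)=218790=\gamma^{17}$, and

$$\mu(2j)=2\mu(2j-1),\qquad \mu(2j+1)=(4+2/j)\,\mu(2j-1).$$

Since $4+2/9<\gamma^2=4.2485\ldots<4+2/8$, the ratio $\mu(k)/\gamma^k$ increases along odd $k$ up to $17$ and decreases afterward. Since $\gamma>2$, each even term is smaller than the preceding odd one.

The root distribution is affine in the weights of any one node when the other weights are fixed. Every vertex is therefore obtained by choosing a vertex of the weight polytope at each internal node. If these nodes have $k_1,k_2,\dots$ children, then $\sum_i k_i=n-1$, and the number of choices is at most $\prod_i\mu(k_i)\le\gamma^{n-1}$.

For equality, take a tree in which every internal node has $17$ children, the leaves carry distinct states, and every interval is $[1/34,3/34]$. The vertices of each weight polytope have eight entries $3/34$, eight entries $1/34$ and one entry $2/34$. There are $218790$ of them.

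Identify each node with the set of leaves below it. Its weights are then the conditional probabilities of its children given the node, so different choices give different distributions. Let $P$ arise from a choice of vertices, and suppose that $P=(P'+P'')/2$ with $P',P''$ in the polytope. Every node has positive probability under both $P'$ and $P''$. Its weight vector under $P$ is thus a convex combination, with positive coefficients, of its weight vectors under $P'$ and $P''$. These must coincide, so $P'=P''=P$, and $P$ is a vertex. □

In particular, when the number of states is unrestricted, the maximum over trees with at most $n$ nodes is $\Theta(\gamma^n)$.

## 7. PROJECTION WITH EVIDENCE

Suppose that an observation follows the $j$th action, and that it has a known positive likelihood in each state. Let $D_j$ be the diagonal matrix of these likelihoods. The *updated world* is the convex hull of the normalized vectors $w/(w\mathbf 1)$, where $w=pM_1D_1\cdots M_tD_t$ and $M_j\in\mathbf A_j$.

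Conditioning by itself never increases the number of vertices of a polytope (compare [5, Theorem 7.1]). One might therefore expect Theorem 3.2 to hold for updated worlds. However, Lemma 3.1 relies on constant utility functions remaining constant, and multiplication by $D_j$ destroys this property.

**Theorem 7.1.** Over all plans of $t\ge1$ abstract actions on $d\ge3$ states, started from a single distribution and with such an observation after each action, the maximum number of vertices of the updated world is exactly $(d!)^t$. It is attained, for every $t$ and every initial distribution with full support, by repeating one action and one observation.

*Proof.* Normalizing a convex combination of nonzero nonnegative vectors gives a convex combination of their normalizations. By Lemma 2.2, the updated world is therefore the convex hull of the normalized points $v(\vec\sigma)$. This proves the upper bound.

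For the construction, start from $\mathbf F_2$, now with $\delta<0$. In each branch, divide all intervals by $3$ and add the pair $([\frac23,\frac23],\Omega)$. The new action has the upper operator

$$T'f=\big(\tfrac23\max f+\tfrac13\bar f\big)\mathbf 1+\tfrac{\varepsilon}{3}G(f).$$

It inherits strictness from $\mathbf F_2$. Put $c^*=\frac23+\frac13\overline{f^*}+\frac\varepsilon3$, so that $T'f^*\to c^*\mathbf 1$ as $\delta\to0$.

Let $D$ have the diagonal $(q_1/3,\,q_2/3,\,1,\dots,1)$. Then $a(D^{-1}g)=3g_1+3g_2-g_d$. For *every* ranking $\sigma$,

$$a\big(D^{-1}(\sigma f^*-c^*\mathbf 1)\big)\le3(1+\eta)-5c^*<0,$$

because $\eta\le1/9$ and $c^*>2/3$. Choose a closed ball $U$ around $f^*-c^*\mathbf 1$, consisting of strictly decreasing vectors, such that $a(D^{-1}g)<0$ on $Y=\bigcup_\sigma\sigma U$.

Apply Lemma 4.3 to $X=D^{-1}Y$. The factor $\lambda$ in (2) is positive, since $\delta$ and $a$ are both negative. For $g\in Y$ and $u=u(D^{-1}g)$ we obtain

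$$T'(\sigma u)=\tfrac{\varepsilon\lambda}{3}D^{-1}g+c(g)\mathbf 1,$$

where $c(g)=\frac23u_1+\frac13\bar u+\frac\varepsilon3\big(1-\lambda q(D^{-1}g)\big)$ tends to $c^*$ uniformly on $Y$. So for $\delta$ sufficiently close to $0$, the vector $z(g)=u-c(g)\mathbf 1$ lies in $U$, and

$$DT'(\sigma z(g))=\tfrac{\varepsilon\lambda}{3}\,g\qquad\text{for all }g\in Y\text{ and all }\sigma.$$

We may also assume that $z^0=f^*-(pT'f^*)\mathbf 1$ lies in $U$ for every distribution $p$.

Given any sequence $\vec\sigma$, put $g^1=\sigma^1z^0$ and $g^j=\sigma^jz(g^{j-1})$. Each $g^j$ lies in $Y$ and is interior to $C_{\sigma^j}$. Since $T'$ is invariant under permutations of its argument, $pT'g^1=0$. Suitable positive multiples of the $g^j$ satisfy the hypotheses of Lemma 2.3, which gives a vector $f$ with

$$v(\vec\sigma)f=0>v(\vec\tau)f\qquad\text{for all }\vec\tau\ne\vec\sigma.$$

Normalization preserves these signs. Hence all $(d!)^t$ normalized points are distinct vertices. □

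**Remark 7.2.** For $d=3$, the identity $\max f=\bar f+s_1(f)$ shows that, for small $\varepsilon$, each coordinate of $T'$ has the first form in Lemma 4.1. The maximum $6^t$ is thus attained by an interval action, compared with $6\cdot4^{t-1}$ without evidence.

For $d\ge4$, our extremal actions use sets of states as outcomes, which the planning model of [5] permits. For interval actions alone, Theorem 5.1 determines the growth rate without evidence only to within a factor of $3/2$. Its exact value remains open.

## References

[1] L. M. de Campos, J. F. Huete, and S. Moral. Probability intervals: a tool for uncertain reasoning. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2(2):167–196, 1994.

[2] G. de Cooman, F. Hermans, and E. Quaeghebeur. Imprecise Markov chains and their limit behavior. *Probability in the Engineering and Informational Sciences*, 23(4):597–635, 2009.

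[3] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38(2):325–339, 1967.

[4] I. J. Good and T. N. Tideman. Stirling numbers and a geometric structure from voting theory. *Journal of Combinatorial Theory, Series A*, 23:34–45, 1977.

[5] V. Ha, A. Doan, V. Vu, and P. Haddawy. Geometric foundations for interval-based probabilities. *Annals of Mathematics and Artificial Intelligence*, 24:1–21, 1998.

[6] D. J. Hartfiel. *Markov Set-Chains*. Lecture Notes in Mathematics 1695, Springer, 1998.

[7] H. Kamiya, A. Takemura, and H. Terao. Ranking patterns of unfolding models of codimension one. *Advances in Applied Mathematics*, 47:379–400, 2011.

[8] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *Advances in Neural Information Processing Systems 27*, 2014.

[9] P. E. O'Neil. Hyperplane cuts of an $n$-cube. *Discrete Mathematics*, 1:193–195, 1971.

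[10] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

[11] D. Škulj. Normal cones corresponding to credal sets of lower probabilities. arXiv:2201.10161, 2022.

[12] F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339, 1956.

[13] P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21:303–309, 1969.

[14] A. Wallner. Maximal number of vertices of polytopes defined by F-probabilities. In *Proceedings of the Fourth International Symposium on Imprecise Probabilities and Their Applications*, 2005.
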